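# Scoring Rules for Deterministic Decisions with Privately Informed Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who always takes the action that her experts forecast to be best, so that their forecasts determine what can be checked. For the choice between a risky project and a known status quo, we construct mechanisms in which every equilibrium makes the decision that is optimal given all private signals. The guarantee holds under additive or affiliated information, provided that one expert is sometimes convinced by his own signal. We show that mechanisms which do not explore need such a condition, and we extend the construction to several uncertain actions.

## 1 Introduction

Forecasts from people and from learned models are often requested in order to choose an action. Such forecasts are performative: they change which outcome is observed, and hence how they are scored.

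The standard model is a decision market. Experts forecast the result of each action, the principal picks one, and the experts are scored on that action alone. Othman and Sandholm (2010) showed that such markets invite manipulation if the principal picks the action that looks best. Chen et al. (2014) showed that they are strictly proper only if she gives every action positive probability. She must then commit to sometimes taking an action that she believes to be worse.

Hudson (2025) removed this randomization by making experts compete in a zero-sum game. His guarantee covers all equilibria, but it requires the experts to hold the same beliefs. This leaves open the case for which markets were proposed, where each expert knows something that the others do not. Can a deterministic rule aggregate such information in every equilibrium?

The difficulty is that a rejected project is never tested. Several experts may each hold weak evidence in its favour, and none gains by speaking while the others are silent. We prove three results. **(1) If one expert is sometimes convinced by his own signal, there are deterministic mechanisms whose equilibria are all exactly efficient, under both additive and affiliated information. (2) If no expert is ever convinced, every bounded mechanism that does not explore admits an uninformative approximate equilibrium, which is exact for compact mechanisms. (3) The additive result extends to several uncertain actions if the principal has an arbitrarily small private shock.**

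## 2 Formal Model

### 2.1 Decisions and Mechanisms

Until Section 6, the principal decides whether to launch a project. Launching yields a payoff $u\in[-1,1]$, which is then observed. Not launching yields $0$ and reveals nothing. Each of $n\ge2$ experts sees a private signal $s_i$ in a standard Borel space. The joint law $P$ of $(s,u)$ is the *information structure*. The experts know $P$ and the principal does not. Write $\mu=\mathbb E[u\mid s]$.

The experts send sealed messages simultaneously. The mechanism turns the messages into a forecast $v$, launches if and only if $v>0$, and pays the experts. Experts may randomize independently, and *equilibrium* means Bayes–Nash equilibrium. We write $\omega_i$ for the pair consisting of expert $i$'s signal and message.

**Definition 1.** A strategy profile is *efficient* if $\max(v,0)=\max(\mu,0)$ almost surely.

An efficient profile launches exactly when the pooled signals favour launching, and its forecast is then exact.

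**Definition 2.** Expert $i$ is *sometimes $\varepsilon$-convinced* if $P(\mathbb E[u\mid s_i]>\varepsilon)>0$.

This event may be arbitrarily rare, and the principal need not know which expert it concerns.

### 2.2 Two Models of Private Information

A *link* is a $C^1$ function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$ and a bounded, positive derivative. Random variables have *full support* if their joint law has the same null sets as the product of their marginals. We call $P$ *additive* if the signals have full support and
$$\mu=\sigma(Z),\qquad Z=\sum_{i=1}^n z_i(s_i),$$
for integrable $z_i$. The principal knows only $\sigma$.

For example, let $u=y-\theta$, where $y\in\{0,1\}$ indicates success and $\theta\in(0,1)$ is a cost. Signals that are conditionally independent given $y$, with integrable log-likelihood ratios, are additive with a shifted logistic link. If $y$ indicates the sign of a variable that is jointly Gaussian with the signals, with any nonsingular covariance, they are additive with a shifted probit link.

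The second model, due to Milgrom and Weber (1982), assumes no functional form. We call $P$ *affiliated* if:

- the signals have a continuous positive density $f$ on $[0,1]^n$ with $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$; and
- $\mu$ is $C^1$, with positive partial derivatives, on a neighbourhood of the cube.

The principal knows neither $f$ nor $\mu$.

### 2.3 The Score

For $\tau>0$, let $w(t)=\tau^{-2}te^{-t/\tau}$ when $t>0$, and $w(t)=0$ otherwise. This is a continuous probability density with mean $2\tau$. Every expert receives
$$S(v,u)=\int_0^v w(t)(u-t)\,dt .$$
In effect, he buys shares in the project at every price between $0$ and $v$. This is a decision scoring rule in the sense of Oesterheld and Conitzer (2020). It is bounded, and it vanishes for $v\le0$, so it never needs an unobserved payoff.

Since $S$ is affine in $u$, the expected payment is $\mathbb E\,S(v,\mu)$. The derivative $\partial_vS(v,\mu)=w(v)(\mu-v)$ is continuous and bounded. With $g(\mu)=S(\mu,\mu)$, we have
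$$S(v,\mu)\le g(\mu),\qquad S(v,\mu)>0\ \text{ if }0<v\le\mu. \tag{1}$$
For $v\ge0$ we also have $S(v,u)\ge u-2\tau-\int_v^\infty w$. Given $\varepsilon>0$, we fix $\tau$ so small that
$$S(v,u)\ge u-\varepsilon\quad\text{for all }v\ge v_0, \tag{2}$$
where $v_0=\sigma(1)$ in Section 3 and $v_0=1$ in Section 4.

An expert *can force a launch* if he has a sequence of messages along which $v\ge v_0$ eventually holds, for any fixed messages of the others.

**Lemma 1.** *Any profile with $v=\mu$ is an equilibrium. If an expert who is sometimes $\varepsilon$-convinced can force a launch, then every equilibrium launches with positive probability.*

*Proof.* The first claim follows from (1). For the second, a profile that never launches pays $0$. Let the expert use his sequence of messages on the event $E=\{\mathbb E[u\mid s_i]>\varepsilon\}$. By (2) and Fatou's lemma, the lower limit of his payoff is at least $\mathbb E[(u-\varepsilon)\mathbf 1_E]>0$. ∎

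## 3 Every Equilibrium is Efficient under Additive Information

In the *additive mechanism*, each expert reports a real number $x_i$, and the forecast is $v=\sigma(X)$ with $X=\sum_ix_i$. We consider strategies with $\mathbb E|x_i|<\infty$.

It would not suffice to pay each expert the principal's payoff. Take the identity link and three independent signals. Let $z_1=0.6$ with probability $0.01$ and $z_1=-0.15$ otherwise, and let $z_2,z_3$ be uniform on $\{\pm0.1\}$. With that payment, the reports $(z_1,0,0)$ form an equilibrium that earns less than a third of the optimal value.

Under $S$, experts 2 and 3 gain by being accurate in the rare event that expert 1 causes a launch. Their reports are sealed, so the same reports are used in every other event.

**Proposition 1.** *Let $P$ be additive. Reporting $x_i=z_i(s_i)$ is an equilibrium of the additive mechanism. If some expert is sometimes $\varepsilon$-convinced, then every equilibrium is efficient.*

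*Proof.* The first claim follows from Lemma 1. Fix any equilibrium. Every expert can force a launch by reporting a large number, so $P(X>0)>0$. We show that the forecast is exact on launches, and then that no good launch is missed.

Let $\delta_i=z_i-x_i$. Expert $i$ does not gain by reporting $x_i+t\delta_i$ for $t\in[0,1]$. Since $\delta_i$ is integrable, we may differentiate his payoff at $t=0$ to get
$$\mathbb E\big[w(v)\,\sigma'(X)\,(\sigma(Z)-\sigma(X))\,\delta_i\big]\le0 .$$
Summing over the experts gives
$$\mathbb E\big[w(v)\,\sigma'(X)\,(\sigma(Z)-\sigma(X))\,(Z-X)\big]\le0 .$$
The integrand is nonnegative, and it is positive when $X>0$ and $X\ne Z$. Hence $X=Z$ almost surely on $\{X>0\}$.

Suppose that $P(X\le0<Z)>0$. Apply Lemma 2 in Appendix A.1 with $y_j=x_j$ and $\zeta_j=z_j$. It gives an expert $i$, an event $E$ determined by $\omega_i$, and a report $y'$ with the following properties. No launch currently occurs on $E$. If $i$ reports $y'$ on $E$, then the new sum $X'$ is positive with positive probability, and $X'<Z$ whenever it is. By (1), this deviation is strictly profitable, which is a contradiction. ∎

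The argument does not rely on unbounded reports. If $|z_i|\le M$ with $M\ge1$, we may restrict reports to $[-M,nM]$. Reporting $nM$ forces a launch, and the other two deviations stay in this interval.

## 4 Every Equilibrium is Efficient under Affiliated Information

The principal now does not know how to combine reports, so she lets an expert supply the formula.

In the *affiliated mechanism*, each expert $j\ge2$ reports a number $x_j\ge0$. At the same time, expert 1 reports a $C^1$ function $A:[0,\infty)^{n-1}\to\mathbb R$. Its partial derivatives must be positive and bounded, and it must tend to infinity when any one coordinate does. The forecast is $v=A(x)$. We consider strategies with $\mathbb E\sup|\nabla A|<\infty$.

We use the FKG inequality in the following form (Fortuin et al., 1971; Karlin and Rinott, 1980). Suppose that a probability law on a cube has a density $p$ with respect to a product measure, with $p(s\vee s')p(s\wedge s')\ge p(s)p(s')$. Then any two bounded, measurable, nondecreasing functions have nonnegative covariance.

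**Proposition 2.** *Let $P$ be affiliated. The affiliated mechanism has an equilibrium with $x_j=s_j$ and $v=\mu$. If some expert is sometimes $\varepsilon$-convinced, then every equilibrium is efficient.*

*Proof.* Choose a $C^1$ function $r$ that is the identity on $[0,1]$, with $0<r'\le1$ and $r<1+\gamma$. For small $\gamma>0$, the function
$$A(x)=\mu\big(s_1,r(x_2),\dots,r(x_n)\big)+\sum_{j\ge2}\big(x_j-r(x_j)\big)$$
is an allowed message. Together with $x_j=s_j$ it gives $v=\mu$, so Lemma 1 proves the first claim.

Now fix any equilibrium. Expert $j\ge2$ can force a launch with the reports $k=1,2,\dots$, and expert 1 can do so with the functions $k+\sum_jx_j$. Thus $P(v>0)>0$. Let $Q$ be the law of $(\omega_1,\dots,\omega_n)$ when the same strategies are applied to independent uniform signals. It is a product measure, and the true law has density $f$ with respect to it.

**Step 1: the forecast is exact on launches.** Let $\psi=w(v)(\mu-v)$, and let $\mathcal G$ be the $\sigma$-field generated by $\omega_1$ and $x$.

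Take a compactly supported $C^1$ function $h$. For every allowed $A$, the message $A+th$ is allowed for all $|t|\le1/k$ once $k$ is large enough. Let expert 1 make this change on the part of an event $E$, determined by $\omega_1$, where a given $k$ suffices. Differentiating in $t$ and then letting $k\to\infty$ gives $\mathbb E[\psi\,h(x)\mathbf 1_E]=0$. Hence $\mathbb E[\psi\mid\mathcal G]=0$. Since $v$ is $\mathcal G$-measurable,
$$v=\mathbb E[\mu\mid\mathcal G]\quad\text{on }\{v>0\}. \tag{3}$$

Expert $j\ge2$ does not gain by reporting $x_j+ts_j$ for $t\ge0$. Differentiating and using (3),
$$0\ge\mathbb E\big[\psi\,\partial_jA(x)\,s_j\big]=\mathbb E\big[w(v)\,\partial_jA(x)\,\operatorname{Cov}(\mu,s_j\mid\mathcal G)\big]. \tag{4}$$

Under $Q$, the signals $s_2,\dots,s_n$ are independent given $\mathcal G$. Their true conditional law therefore has a density proportional to $f(s_1,\cdot)$ with respect to a product measure. For a small constant $c>0$, the function $\mu-cs_j$ is nondecreasing. The FKG inequality gives
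$$\operatorname{Cov}(\mu,s_j\mid\mathcal G)\ge c\operatorname{Var}(s_j\mid\mathcal G).$$
By (4), each of these variances vanishes on $\{v>0\}$. Together with (3), this shows that $v=\mu$ almost surely on $\{v>0\}$.

**Step 2: the signals that can launch form an upper interval.** For each expert $i$ and $t\in[0,1]$, define
$$V_i(t)=\sup_{m}\int S\big(v(m,\omega_{-i}),\mu(t,s_{-i})\big)\,f(t,s_{-i})\,dQ_{-i},$$
where $m$ ranges over his messages. The functions inside the supremum are uniformly bounded and equicontinuous in $t$. So $V_i$ is continuous, and countably many messages suffice to give the supremum at every $t$. It follows that the equilibrium message attains $V_i(s_i)$ almost surely. By Step 1, for almost every $\omega_i$,
$$V_i(s_i)=\int g(\mu)\,\mathbf 1\{v>0\}\,f\,dQ_{-i}. \tag{5}$$

Call $\omega_i$ *active* if $Q_{-i}(v>0)>0$. By (5), we have $V_i\ge0$, and almost surely $\omega_i$ is active exactly when $V_i(s_i)>0$.

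For almost every active $\omega_i$, an expert with a higher signal earns a positive amount by copying its message. This follows from Step 1 and (1). Let $\ell_i=\inf\{t:V_i(t)>0\}$. The set $\{V_i>0\}$ is nonempty and relatively open, so $\ell_i<1$ and $V_i>0$ on $(\ell_i,1]$. Thus, up to null sets, being active means $s_i>\ell_i$. By continuity,
$$V_i(\ell_i)=0\quad\text{if }\ell_i>0. \tag{6}$$

**Step 3: active reports reveal the signals.** Fix $j\ge2$. Being active depends only on $x_j$ and is preserved when $x_j$ increases. Hence every active report exceeds every inactive one.

Draw two active values $\omega_j,\omega_j'$ independently. A set of $\omega_{-j}$ of positive measure launches with the lower report, and therefore with both. By Fubini's theorem and Step 1, almost surely this set contains a point at which both forecasts are exact. Both $A$ and $\mu$ are strictly increasing in coordinate $j$, so $x_j-x_j'$ and $s_j-s_j'$ have the same sign.

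Let $\phi_j$ be the distribution function of $x_j$ under $Q$. Since $s_j$ is uniform under $Q$, almost surely
$$\phi_j(x_j)=s_j\ \text{ if }s_j>\ell_j,\qquad \phi_j(x_j)\le\ell_j\ \text{ otherwise}. \tag{7}$$

**Step 4: no good launch is missed.** Let $D=\{s_j>\ell_j\text{ for all }j\ge2\}$. Expert 1 may send
$$\big(1+\mu(s_1,\tilde\phi_2(x_2),\dots,\tilde\phi_n(x_n))\big)\prod_{j\ge2}\chi\big(\tilde\phi_j(x_j)-\ell_j\big)-1+\gamma\sum_{j\ge2}x_j .$$
Here $\gamma>0$, and $\tilde\phi_j$ and $\chi$ are smooth, Lipschitz, nondecreasing functions with values in $[0,1]$.

Take pointwise limits in the order $\gamma\to0$, then $\tilde\phi_j\to\phi_j$, then $\chi\to\mathbf 1_{(0,\infty)}$. The second limit is available by one-sided mollification, since $\phi_j$ is right-continuous. By (7), the forecast tends to $\mu$ on $D$ and to $-1$ elsewhere. Bounded convergence gives
$$V_1(s_1)\ge\int g(\mu)\,\mathbf 1_D\,f\,dQ_{-1}.$$
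Launches occur only on $D\cap\{\mu>0\}$, and $g(\mu)>0$ there. Comparing with (5) shows that the launch event equals $D\cap\{\mu>0\}$ up to a null set.

Finally, suppose that $\ell_j>0$ for some $j\ge2$. By (5), for almost every $t>\ell_j$,
$$V_j(t)=\int g(\mu(t,s_{-j}))\,\mathbf 1\{s_k>\ell_k\text{ for }k\ne1,j\}\,f(t,s_{-j})\,ds_{-j}.$$
Let $t$ decrease to $\ell_j$. By (6), the integral vanishes at $t=\ell_j$. Its domain contains a neighbourhood of the all-ones corner, so $\mu\le0$ when $s_j=\ell_j$ and all other signals equal $1$. By monotonicity, $s_j\le\ell_j$ implies $\mu\le0$. Hence $\{\mu>0\}\subseteq D$ up to a null set, and the equilibrium is efficient. ∎

## 5 Aggregation cannot be Guaranteed without a Convinced Expert

Could a better mechanism dispense with the convinced expert? We consider the binary case $u=y-\theta$ and allow any message spaces and any randomization.

A general mechanism specifies a launch probability $d(m)$ and expected payments $t_i(m,y)$. Since $y$ is unobserved without a launch, we require $t_i(m,0)=t_i(m,1)$ whenever $d(m)=0$. Call the mechanism *compact* if its message spaces are compact metric spaces, its payments are continuous, and $d$ is lower semicontinuous. This includes the normal form of every finite multi-round protocol. In an *$\eta$-equilibrium*, no expert can gain more than $\eta$ by deviating.

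**Proposition 3.** *Consider a mechanism with $|t_i|\le B$. Suppose that, under every structure that is both affiliated and additive with the logistic link, it has an equilibrium that almost surely does not launch when $\mu<0$.*

*Then for every $\eta>0$ there is a profile that ignores the signals, never launches, and is an $\eta$-equilibrium under every structure with $\mathbb E[u\mid s_i]\le0$ for all $i$. If the mechanism is compact, we may take $\eta=0$.*

*Proof.* We take the profile from a structure in which good news is rare. Fix $\lambda\in(0,\theta)$. Let the success probability be a logistic function of $\sum_is_i$ that equals $\lambda/2$ at $0$ and $\theta-\lambda/2$ at $1$. Put $L=[0,\rho]$ and $H=[1-\rho,1]$. For small $\rho$, the success probability is

- at most $\lambda$ when all signals lie in $L$;
- in $[\theta-\lambda,\theta)$ when one signal lies in $H$ and the rest lie in $L$.

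Give the signals independent, continuous, positive densities with mass at least $1-\lambda$ on $L$. This structure is both additive and affiliated. Fix an equilibrium as in the hypothesis.

Let $\nu_i$ and $\nu_i'$ be the laws of expert $i$'s message given $s_i\in L$ and given $s_i\in H$. Let $T_i(\kappa,p)$ be his expected payment when his message has law $\kappa$, the other messages have laws $\nu_j$, and $y$ is Bernoulli$(p)$, all independently. This is affine in $p$. Neither $\nu$ nor $(\nu_i',\nu_{-i})$ launches, so $T_i(\nu_i,p)$ and $T_i(\nu_i',p)$ do not depend on $p$. Denote them by $T_i(\nu_i)$ and $T_i(\nu'_i)$.

The other signals all lie in $L$ with probability at least $1-(n-1)\lambda$. So, given $s_i\in L$, any behaviour with message law $\kappa$ earns within $2Bn\lambda$ of $T_i(\kappa,0)$. Given $s_i\in H$, it earns within $2Bn\lambda$ of $T_i(\kappa,\theta)$. The equilibrium conditions give, for every $\kappa$,
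$$T_i(\kappa,0)\le T_i(\nu_i)+4Bn\lambda,\qquad T_i(\kappa,\theta)\le T_i(\nu_i')+4Bn\lambda .$$
Apply the first inequality to $\kappa=\nu_i'$, substitute into the second, and interpolate in $p$. We obtain
$$T_i(\kappa,p)\le T_i(\nu_i)+8Bn\lambda\qquad\text{for all }p\in[0,\theta]. \tag{8}$$

If $\mathbb E[u\mid s_i]\le0$, then expert $i$'s posterior probability of success lies in $[0,\theta]$. Hence playing $\nu$ regardless of the signals is an $8Bn\lambda$-equilibrium.

For a compact mechanism, let $\lambda\to0$ along a sequence on which every $\nu_i$ converges weakly. Continuity preserves (8), with no error term in the limit. Lower semicontinuity keeps the launch probability at zero. ∎

The loss can be the whole value of the information. Many weak signals may nearly determine $y$, even though none of them alone justifies a launch. The threshold in Propositions 1 and 2 matches the one in Proposition 3, up to the margin $\varepsilon$, which the principal may choose as small as she likes.

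## 6 Several Uncertain Actions

Now let there be $K\ge2$ actions with payoffs $u_a\in[-1,1]$. Only the payoff of the chosen action is observed. Payments can jump when two forecasts cross, so we need one more assumption.

The principal privately observes a shock $\xi\in\mathbb R^K$. Given $s$, it has a $C^1$ density $q(\cdot\mid s)$, with $\int|\nabla q(\cdot\mid s)|$ bounded uniformly in $s$. The shock may have arbitrarily small support, and it may be independent of all the experts' signals. We call $P$ *additive* if, for a bounded link $\sigma$ and integrable $z_i(s_i)\in\mathbb R^K$,
$$\mathbb E[u_a\mid s,\xi]=\sigma(Z_a),\qquad Z=\xi+\sum_iz_i(s_i).$$
When $\sigma$ is linear on the relevant range, $\xi$ can represent private costs.

Experts report integrable vectors $x_i\in\mathbb R^K$. The principal forms $X=\xi+\sum_ix_i$ and takes the action $a$ that maximizes $X_a$. Ties have probability zero. With $\varphi$ the standard normal density, she pays every expert
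$$u_a+\frac\varepsilon4\int_{-\infty}^{\sigma(X_a)}\varphi(t)(u_a-t)\,dt .$$
This differs from $u_a$ by at most $\varepsilon/2$. Write $R(X_a,Z_a)$ for its value when $u_a$ is replaced by $\sigma(Z_a)$. The function $R$ is strictly increasing in its second argument. In its first argument, it strictly increases up to $Z_a$ and strictly decreases afterwards.

**Definition 3.** Expert $i$ has *conclusive evidence* for action $b$ if there are events $E_1,E_2,\dots$ of positive probability, determined by $s_i$, with two properties:

1. Given $E_m$, as $m\to\infty$, we have $Z_b\to\infty$ in probability, while $\max_{a\ne b}Z_a$ stays bounded above in probability.
2. On every $E_m$, the conditional law of $(s_{-i},\xi)$ given $s_i$ is at least a fixed measure $\nu$ that has the same null sets as the law of $(s_{-i},\xi)$.

For example, this holds for every $b$ if the signals and the shock are independent and the support of $z_i$ is $\mathbb R^K$.

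**Proposition 4.** *Under any structure, every equilibrium gives the principal an expected payoff of at least $\max_i\mathbb E\max_a\mathbb E[u_a\mid s_i]-\varepsilon$. If $P$ is additive, then $x_i=z_i$ is an equilibrium. In either of the following cases, every equilibrium then chooses a maximizer of $Z_a$ and forecasts it exactly, almost surely.*

*(a) $K=2$, the variables $\xi,s_1,\dots,s_n$ have full support, and for each ordering $(a,b)$ of the actions some expert has $P(\mathbb E[u_b-u_a\mid s_i]>\varepsilon)>0$.*

*(b) For each action, some expert has conclusive evidence.*

*Proof.* By sending large reports, an expert can impose his favourite action with probability tending to one. Payments are within $\varepsilon/2$ of the principal's payoff, which proves the first claim. Under additivity, honest reports maximize $R$ pointwise, so they form an equilibrium.

Fix any equilibrium. Lemma 3 in Appendix A.1 shows that $X_a=Z_a$ for the chosen action $a$. It remains to show, for each $b$, that $Z_b\le Z_a$ almost surely.

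*Case (a).* Action $b$ is chosen with positive probability, since otherwise the expert who sometimes favours it would gain by imposing it. Let $a$ be the other action, and treat the principal as index $0$, with $\omega_0=x_0=z_0=\xi$. Put
$$y_j=x_{jb}-x_{ja},\qquad\zeta_j=z_{jb}-x_{ja}.$$
Their sums are $Y=X_b-X_a$ and $W=Z_b-X_a$. We have $Y=W$ when $b$ is chosen, and $W=Z_b-Z_a$ when $a$ is chosen.

Suppose that $a$ is wrongly chosen with positive probability. Lemma 2 gives an index $i$, an event $E$ and a number $y'$. We have $i\ne0$ because $y_0=\zeta_0$. Let expert $i$ change $x_{ib}$ to $x_{ia}+y'$ on $E$. This switches the action from $a$ to $b$ with positive probability, and whenever it does, $Z_a=X_a<X_b'<Z_b$. His payoff then rises from $R(Z_a,Z_a)$ to $R(X_b',Z_b)$, and it is unchanged otherwise. This is a contradiction.

*Case (b).* Let expert $i$ have conclusive evidence for $b$. Put $\bar R=\lim_{t\to\infty}R(t,t)=\sup R$. By imposing $b$ on $E_m$, he can secure a conditional payoff that tends to $\bar R$ as $m\to\infty$. Choosing an action with $Z_a\le C$ pays at most $R(C,C)<\bar R$. Hence $P(b\text{ is not chosen}\mid E_m)\to0$.

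Let $\Delta=\sum_{j\ne i}(z_{jb}-x_{jb})$. Whenever $b$ is chosen, $\Delta=x_{ib}-z_{ib}$. Extend $\nu$ to the others' messages using their strategies. Conditioning on $\omega_i$ gives
$$P(b\text{ is not chosen}\mid E_m)\ge\inf_{c\in\mathbb R}\nu(\Delta\ne c).$$
The infimum is therefore zero, so $\Delta$ is almost surely constant.

Expert $i$ thus knows the error $Z_b-X_b$, and can add its positive part to $x_{ib}$. Where $Z_b$ exceeds the value $Z_a$ of the chosen action, this raises his payoff from $R(Z_a,Z_a)$ to $R(Z_b,Z_b)$. Elsewhere it changes nothing. So $Z_b\le Z_a$ almost surely. ∎

## 7 Related Work

Predictions that change their own targets are studied by Perdomo et al. (2020) and, for scoring rules, by Oesterheld et al. (2023). For a single expert, Othman and Sandholm (2010), Chen et al. (2014) and Oesterheld and Conitzer (2020) show how to support a deterministic decision. The last paper characterizes the admissible rules as sales of shares, and our scores belong to that family. A common payment makes optimal play one equilibrium (McLennan, 1998), but the example in Section 3 shows that other equilibria can remain.

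Hudson (2025) is the closest work, and Hudson et al. (2026) build on it to elicit simplified predictions. Hudson's mechanism is zero-sum and allows more general preferences than ours, but assumes shared beliefs. Wang and Pfeiffer (2023) obtain deterministic decisions by scoring forecasts of a proxy, such as a signal of the principal that is distributed like the experts' signals. Srinivasan et al. (2023) score agents against a peer, which makes honesty an equilibrium without excluding uninformative ones. Propositions 1 and 2 use no proxy and cover every equilibrium. Ostrovsky (2012) proves aggregation in every equilibrium for markets whose outcome is always observed.

Summing the players' first-order conditions goes back to Radner (1962), whose theorem requires a concave team payoff. Ours is not concave. The sign argument in Proposition 1 is the one used to learn generalized linear models (Kalai and Sastry, 2009; Kakade et al., 2011). The role of rare strong signals parallels the role of unbounded beliefs in social learning (Smith and Sørensen, 2000).

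## 8 Conclusion

We showed that a principal can aggregate private information in every equilibrium while always following the pooled forecast. For a risky project and a known status quo, one expert who is occasionally convinced suffices under both additive and affiliated information. In the affiliated case, the mechanism uses no knowledge of the information structure.

The results have several limits. First, they concern exact equilibria, and incentives may be weak when the convincing signal is rare. Second, the experts hold shares, so the mechanisms are not budget balanced. Third, for mechanisms that are not compact, Proposition 3 gives only approximate equilibria. Finally, with several uncertain actions we need a private shock, and we do not know whether the conditions of Proposition 4 are necessary.

## A Appendix

### A.1 Omitted Proofs

**Lemma 2.** *Let finitely many random variables $\omega_j$ have full support. Let $y_j$ and $\zeta_j$ be real functions of $\omega_j$, with sums $Y$ and $W$. Suppose that $Y=W$ almost surely on $\{Y>0\}$, and that both $\{Y>0\}$ and $\{Y\le0<W\}$ have positive probability.*

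*Then there are an index $i$ with $P(y_i\ne\zeta_i)>0$, an event $E$ determined by $\omega_i$, and a constant $y'$ such that, for $Y'=Y-y_i+y'$:*

1. *almost surely on $E$, we have $Y\le0$ and $y_i<y'<\operatorname{ess\,sup}y_i$;*
2. *the event $E\cap\{Y'>0\}$ has positive probability, and $Y'<W$ almost surely on it.*

*Proof.* All the statements depend only on null sets, so we may take the $\omega_j$ to be independent. Let
$$h_j=\operatorname{ess\,sup}y_j\in(-\infty,\infty],\qquad H=\sum_jh_j,\qquad H_{-i}=\sum_{j\ne i}h_j .$$
We have $H>0$. Call $\omega_i$ *active* if $y_i+H_{-i}>0$. Almost surely on $\{Y>0\}$, every $\omega_i$ is active.

Draw two active values of $\omega_i$ independently. A set of $\omega_{-i}$ of positive probability makes $Y>0$ for both. By Fubini's theorem, almost surely $Y=W$ holds for both at some point of this set. Subtracting the two equations shows that $\zeta_i-y_i$ is the same for both. So $\zeta_i-y_i$ is almost surely a constant $c_i$ on the active set. Evaluating on $\{Y>0\}$ gives $\sum_ic_i=0$.

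Put $\tilde\zeta_i=\zeta_i-c_i$. Then $W=\sum_i\tilde\zeta_i$, and $\tilde\zeta_i=y_i$ on the active set.

Suppose that, for every $i$, almost every inactive $\omega_i$ had $\tilde\zeta_i+H_{-i}\le0$. Then $\tilde\zeta_j\le h_j$ for every $j$, whether or not $\omega_j$ is active. If some $\omega_i$ is inactive, this gives $W\le\tilde\zeta_i+H_{-i}\le0$. If all are active, then $W=Y$. This contradicts $P(Y\le0<W)>0$.

Hence there are $i$ and $\gamma\in(0,H)$ such that
$$E=\{\omega_i\text{ is inactive and }\tilde\zeta_i+H_{-i}>\gamma\}$$
has positive probability. In particular, $H_{-i}$ is finite. We also have $P(y_i\ne\zeta_i)>0$, since otherwise $c_i=0$ and $E$ would be null.

Set $y'=\gamma-H_{-i}$, which gives the first claim. Now $Y'=\gamma-\sum_{j\ne i}(h_j-y_j)$. This is positive with positive probability, independently of $E$. When it is positive, each $j\ne i$ has $y_j>h_j-\gamma$, and so is active. On $E\cap\{Y'>0\}$ we therefore have
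$$W=\tilde\zeta_i+\sum_{j\ne i}y_j>Y'. \qquad∎$$

**Lemma 3.** *In the additive model of Section 6, every equilibrium satisfies $X_a=Z_a$ almost surely for the chosen action $a$.*

*Proof.* Write $x=\sum_ix_i$, $z=\sum_iz_i$ and $\delta=z-x=Z-X$. Let $a(k)$ be the index of the largest coordinate of $k\in\mathbb R^K$. Given the signals and reports, the expected payment is
$$\Phi_s(x)=\int R\big(k_{a(k)},(k+z-x)_{a(k)}\big)\,q(k-x\mid s)\,dk .$$
The function $R$ and its derivative in the second argument are bounded and continuous. The map $x\mapsto q(\cdot-x\mid s)$ is continuously differentiable into $L^1$, with a uniformly bounded derivative. So $\Phi_s$ is $C^1$, with a uniformly bounded gradient.

Expert $i$ does not gain by moving towards $z_i$, so $\mathbb E[\nabla\Phi_s(x)\cdot(z_i-x_i)]\le0$. Summing over $i$ gives
$$\mathbb E[\nabla\Phi_s(x)\cdot\delta]\le0. \tag{9}$$

Fix $X$ and $Z$, and let $X^t=X+t\delta$ for $t\in(0,1]$. Let $a=a(X)$ and $b=a(X^t)$. We claim that
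$$R(X_b^t,Z_b)\ge R(X_a,Z_a). \tag{10}$$
Since $X_b\le X_a$ and $X_b^t\ge X_a^t$, we have $Z_b\ge Z_a$. If $X_b^t\le Z_b$, then
$$R(X_b^t,Z_b)\ge R(X_a^t,Z_b)\ge R(X_a^t,Z_a)\ge R(X_a,Z_a).$$
Otherwise $Z_b<X_b^t\le X_b\le X_a$, and
$$R(X_b^t,Z_b)\ge R(X_a,Z_b)\ge R(X_a,Z_a).$$
This proves (10).

For almost every $\xi$ there is no tie, so $b=a$ for all small $t$. By (10), the difference quotients in $t$ are nonnegative, and Fatou's lemma gives
$$\nabla\Phi_s(x)\cdot\delta\ge\frac\varepsilon4\,\mathbb E\Big[\varphi(\sigma(X_a))\,\sigma'(X_a)\,\big(\sigma(Z_a)-\sigma(X_a)\big)(Z_a-X_a)\,\Big|\,s,x\Big].$$
The integrand is positive unless $X_a=Z_a$. The claim follows from (9). ∎
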